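# Optimal Tempering for Test-time Alignment of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) can align a diffusion model with a reward without training, and tempering the intermediate rewards improves it in practice. Kim, Kim and Park (2025) support tempering by comparing two upper bounds on the asymptotic variance. Both bounds are doubly exponential in the inverse KL coefficient $1/\alpha$ and require a bounded state space. We analyze the variance itself, for the actual Gaussian sampler. For smooth rewards and models, the untempered variance is at least $e^{c/\alpha}$, while an explicit schedule makes it polynomial. Under a doubling condition satisfied by real-analytic rewards, this schedule is optimal up to a constant among all schedules and all proposals. For nondegenerate optima its variance is $\Theta(\log(1/\alpha))$, and $O(\varepsilon^{-2}\log^2(1/\alpha))$ particles give total variation error $\varepsilon$.

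## 1 Introduction

Aligning a pre-trained diffusion model with a reward $r$ can be posed as sampling from $p_{\rm tar}\propto p_{\rm pre}e^{r/\alpha}$. Strong alignment means small $\alpha$. Diffusion Alignment as Sampling (DAS; Kim et al., 2025) is run with $\alpha$ between $10^{-4}$ and $10^{-2}$, so the dependence of its error on $\alpha$ matters.

DAS scores each particle by the reward of its predicted clean sample, multiplied by an inverse temperature $\lambda_t$. Its main theorem (Proposition 3 of that paper) says that tempering does not increase a certain upper bound on the asymptotic variance. This leaves open whether the variance decreases, by how much, and which schedule is best.

We answer these questions with the following contributions:

- We prove exactness, a central limit theorem and a finite-particle bound for DAS without the bounded state space assumption.
- We prove an exponential gap between the true variances with and without suitable tempering.
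- We determine the smallest variance over all schedules up to a constant, and show that one explicit schedule attains it.
- For nondegenerate optima we obtain logarithmic variance, with a matching lower bound for all time grids and intermediate targets.

## 2 Related Work

### 2.1 Guarantees for SMC Guidance

Wu et al. (2023) prove asymptotic exactness of SMC guidance. The underlying variance formula is classical (Chopin, 2004; Del Moral, 2004). Strasman et al. (2026) give non-asymptotic bounds on unbounded spaces for given potentials, including score and discretization errors. Zhu and Lu (2026) assume a small Bellman error. Golowich et al. (2026) bound the error by a coverage constant and a sum of square roots of $\chi^2$ divergences.

Our Proposition 1 is an adaptation of these known arguments, and its finite-particle bound has the form of Golowich et al.'s. The new step is to evaluate the relevant second moments, from above and below, as functions of $\alpha$ and the schedule. To our knowledge, earlier work gives neither optimality of a tempering schedule nor a logarithmic rate for this class of models and rewards.

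### 2.2 Tempered Guidance

The functional form of our schedule is not new. It appears as variance inflation in pseudoinverse guidance (Song et al., 2023). Dandapanthula and Boffi (2026) call it reward damping and show that it gives exact guidance for an isotropic Gaussian model with a quadratic reward. Subedi et al. (2026) combine inflation with tempering for rare events and bound the variance without resampling by a path-space $\chi^2$ divergence.

Several older ideas also inform the analysis. Del Moral and Murray (2015) resample at intermediate times to reach informative observations. Johansen and Doucet (2008) show that look-ahead weights can increase variance. Logarithmic variance is familiar from idealized multilevel splitting (Cérou et al., 2012).

## 3 Optimal Tempering for DAS

This section defines the sampler, explains what the existing bound misses, and states the results. Formal statements and proofs are in Appendices B and C.

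### 3.1 Problem Setup: Variance of Reward-aligned Sampling

The pre-trained sampler is the chain on $\mathbb R^d$
$$X_T\sim\mathcal N(0,\sigma_{T+1}^2I),\qquad X_{t-1}=\mu_t(X_t)+\sigma_t\xi_t,$$
with $\sigma_t>0$ and independent standard Gaussians $\xi_t$. Write $P$ and $\mathbb E$ for its law and expectation, and $p_{\rm pre}$ for the law of $X_0$.

Let $0<\alpha\le1$ and $U=\sup r-r$. The path measure $Q\propto e^{-U(X_0)/\alpha}P$ has final marginal $p_{\rm tar}$. Let $\hat x_t$ be the denoiser, with $\hat x_0(x)=x$. A *schedule* is any sequence $\lambda_t\ge0$ with $\lambda_0=1$. Put
$$b_t=\lambda_t/\alpha,\qquad \hat U_t=U\circ\hat x_t,\qquad g_t=e^{-b_t\hat U_t}.$$
DAS tilts the law of $X_t$ by $g_t$ and proposes from
$$m_t(\cdot\mid x)=\mathcal N\big(\mu_t(x)+\sigma_t^2u_t(x),\,\sigma_t^2I\big),\qquad u_t=-b_{t-1}\nabla\hat U_t.$$
As in the theorem of Kim et al., resampling is multinomial at every step (Appendix A).

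Let $V_\lambda(\varphi)$ be the asymptotic variance of the estimate of $Q\varphi$, and let $\Delta\varphi=\sup\varphi-\inf\varphi$. We study
$$\mathcal V(\lambda)=\sup_{\varphi=\varphi(x_0),\ \Delta\varphi\le1}V_\lambda(\varphi),\qquad 
\mathcal D(\lambda)=\sup_{\varphi=\varphi(x_{0:T}),\ |\varphi-Q\varphi|\le1}V_\lambda(\varphi).$$
Kim et al. bound $\mathcal V$. The path variance $\mathcal D\ge\mathcal V$ also accounts for loss of diversity among ancestors.

### 3.2 Limitations of the Existing Bound

The bound of Kim et al. contains the exponential of a constant $c_G\ge e^{R/\alpha}$, where $0\le r\le R$. It needs bounded supports, so the Gaussian kernels must be truncated. It is also nondecreasing in every $\lambda_t$, and is therefore minimized by $\lambda_1=\dots=\lambda_T=0$. We show that this choice is far from optimal.

### 3.3 Tempering by the Remaining Noise

#### 3.3.1 Schedule and Time Grid

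Let $v_t=\sum_{j=1}^t\sigma_j^2$ be the noise still to be injected. For a sufficiently large constant $\kappa$, set
$$w_t=v_t+\frac\alpha\kappa,\qquad \lambda_t^*=\frac{\alpha}{\alpha+\kappa v_t}=\frac{w_0}{w_t}.$$

The grid is *admissible* if $w_t\le2w_{t-1}$ for all $t\le T$. Any grid becomes admissible after inserting at most $\log_2(w_T/w_0)$ levels. The grid is *geometric* if all ratios $w_t/w_{t-1}$ lie in $[\sqrt2,2]$. For fixed total noise $v_T$, a geometric grid has $T\asymp\log(2/\alpha)$.

#### 3.3.2 Asymptotic Behavior

**Proposition 1 (Exactness on $\mathbb R^d$).** *(Informal) With bounded rewards and guidance gradients, DAS is consistent and asymptotically normal. Its variance is at most singly exponential in a polynomial of $1/\alpha$. Its mean error with $N$ particles is at most $2\Delta\varphi\sqrt{(T+1)\mathcal D/N}$.*

The remaining results assume a drift of linear growth and a smooth reward whose near-optimal points form a bounded set. The reward depends on $k\le d$ coordinates, and $k=d$ is allowed. Neither concavity nor an accurate score is required.

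**Proposition 2 (Exponential Gain).** *(Informal) On admissible grids, $\mathcal D(\lambda^*)\le CT\alpha^{-k}$, whereas untempered DAS has $\mathcal V\ge ce^{c/\alpha}$. The lower bound also holds for every schedule that is a fixed continuous function of the noise level.*

**Proposition 3 (Optimality).** *(Informal) Under a doubling condition, which holds for real-analytic rewards, $\mathcal D(\lambda^*)\le C\,\mathcal D(\lambda)$ on admissible grids for every schedule $\lambda$, even if the competitor uses arbitrary proposals. On geometric grids the same holds for $\mathcal V$, provided the target does not collapse to a point.*

**Proposition 4 (Logarithmic Variance).** *(Informal) If the maximizers form a nondegenerate set of codimension $m$, then $\mathcal D(\lambda^*)\asymp\log(2/\alpha)$ on geometric grids. No choice of grid, intermediate targets or proposal means gives a smaller order.*

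In the last setting, for small $\alpha$ and a geometric grid:

| Schedule | Path variance $\mathcal D$ |
|---|---|
| $\lambda_t=1$ | at least $ce^{c/\alpha}$ |
| $\lambda_t=0$ for $t\ge1$ | at least $c\alpha^{-m/2}$ |
| $\lambda^*$ | $\Theta(\log(1/\alpha))$ |

## 4 Examples

**Several modes or a manifold of optima.** Proposition 4 covers finitely many nondegenerate global maxima ($m=k$), with any number of other local maxima. It also covers the ring $U(y)=(|y|^2-1)^2/(1+|y|^4)$, where $m=1$. For the ring, or for two or more nondegenerate global maxima, the target does not collapse. The optimal $\mathcal V$ on geometric grids is then $\Theta(\log(1/\alpha))$ too.

**A flat optimum.** For $U(y)=|y|^4/(1+|y|^4)$, the optimal $\mathcal D$ on geometric grids is $\Theta(\alpha^{-k/8})$ (Appendix C.6). Thus the logarithmic rate needs nondegeneracy, although $\lambda^*$ remains optimal without it.

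## 5 Conclusions

Tempering by the remaining noise turns exponential variance into polynomial variance, and into logarithmic variance for nondegenerate optima. Under doubling, no schedule does better by more than a constant.

The constants do not depend on $d$ beyond the stated regularity parameters, but they may be exponential in $k$. Scores that become singular at zero noise are not covered. Some restriction of this kind is expected, since tilting general models can be hard even for rank-one quadratic rewards (Moitra et al., 2026). We do not analyze adaptive resampling, or the distance between $p_{\rm pre}$ and the data distribution.

## Reproducibility Statement

This work has no experiments. Appendix A specifies the algorithm, and Appendices B and C contain the assumptions and proofs.

## A Pseudocode

Let $\ell_t$ be the ratio of the pre-trained transition density to the density of $m_t$.

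1. Draw $X_T^1,\dots,X_T^N$ from the prior, with normalized weights $W_T^n\propto g_T(X_T^n)$.
2. For $t=T,\dots,1$, independently for each $n$: select a trajectory with probabilities $W_t^{1:N}$, extend it using $m_t$, and give it weight $\ell_t\,g_{t-1}(X_{t-1})/g_t(X_t)$. Normalize to obtain $W_{t-1}^{1:N}$.
3. Return $\hat Q\varphi=\sum_nW_0^n\varphi(X_{0:T}^n)$.

We treat initialization as step $T+1$, with $X_{T+1}=0$, $\mu_{T+1}(0)=0$ and $g_{T+1}=\ell_{T+1}=1$.

## B Variance of SMC

Set $Z_t=\mathbb Eg_t(X_t)$ and $Z=Z_0$. For a bounded function $\psi$ of the trajectory, define
$$H_t\psi=Z^{-1}\mathbb E[g_0\psi\mid X_{t:T}],\qquad A_t(\psi)=Z_t\,\mathbb E\big[\ell_tg_t^{-1}(H_{t-1}\psi)^2\big].$$
Write $h_t=H_t1$ and $A_t=A_t(1)$, and note that $H_{T+1}\psi=Q\psi$.

We keep the first two assumptions of Kim et al. and drop their third.

**Assumption (a).** $0\le r\le R$.

**Assumption (b).** $|\nabla\hat U_t|\le L_0$ for $1\le t\le T$.

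**Proposition 1 (formal).** *Assume (a) and (b), and let $\varphi$ be bounded and measurable. Then $\hat Q\varphi\to Q\varphi$ almost surely and $\sqrt N(\hat Q\varphi-Q\varphi)\Rightarrow\mathcal N(0,V_\lambda(\varphi))$, where*
$$V_\lambda(\varphi)=\sum_{t=1}^{T+1}A_t(\varphi-Q\varphi),\qquad \mathcal D(\lambda)=\sum_{t=1}^{T+1}A_t.\tag{1}$$
*Moreover,*
$$\mathcal D(\lambda)\le e^{2R/\alpha}\Big(1+\sum_{t=1}^Te^{b_tR+\sigma_t^2b_{t-1}^2L_0^2}\Big),\qquad 
\mathbb E|\hat Q\varphi-Q\varphi|\le2\Delta\varphi\sqrt{\frac{(T+1)\mathcal D(\lambda)}N}.\tag{2}$$

*Proof.* Let $\hat Z_t$ be the product of the average unnormalized weights down to level $t$, and let $\Gamma_tf=\hat Z_t\sum_nW_t^nf(X^n_{t:T})$. Given the past, $\Gamma_{t-1}f$ is $\hat Z_t$ times an average of $N$ i.i.d. variables. Its conditional mean is $\Gamma_t(g_t^{-1}\mathbb E[g_{t-1}f\mid X_{t:T}])$.

For bounded $f$, these variables have uniformly bounded conditional fourth moments. Indeed, each $g_t$ is bounded above and away from zero, and $\ell_t$ is conditionally lognormal with bounded parameters. The centered average therefore has fourth moment $O(N^{-2})$. Induction and Borel–Cantelli show that $\Gamma_tf$ is unbiased for $\mathbb E[g_tf]$ and converges to it almost surely. This gives consistency.

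The sequence $M_t(\psi)=\Gamma_t(H_t\psi/g_t)$ is a martingale as $t$ decreases. It starts at $Q\psi$ and ends at $(\hat Z_0/Z)\hat Q\psi$. Its increment at step $t$ has conditional variance
$$N^{-1}\big(\hat Z_t\Gamma_te_t-M_t(\psi)^2\big),\qquad e_t=g_t^{-2}\,\mathbb E[\ell_t(H_{t-1}\psi)^2\mid X_{t:T}].$$
The bracket converges to $A_t(\psi)-(Q\psi)^2$. Reveal the particles one at a time and apply the martingale central limit theorem; the fourth moments give its Lindeberg condition. Taking $\psi=\varphi-Q\varphi$ and using $\hat Z_0\to Z$ proves the first formula in (1).

If $|\psi|\le1$, then $A_t(\psi)\le A_t$. Equality holds for a $\pm1$-valued function of $X_T$. Such a function with $Q$-mean zero exists because $X_T$ has no atoms. This proves the second formula.

The first bound in (2) follows from $h_t\le e^{R/\alpha}$, $Z_t/g_t\le e^{b_tR}$ and $\mathbb E[\ell_t\mid X_t]=e^{\sigma_t^2|u_t|^2}$. For the second, Cauchy–Schwarz and unbiasedness give
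$$\mathbb E|M_{t-1}(\psi)-M_t(\psi)|\le N^{-1/2}\,\mathbb E\sqrt{\hat Z_t\Gamma_te_t}\le\sqrt{A_t(\psi)/N}.$$
For $\psi=\varphi-Q\varphi$ we have $|\hat Q\psi|\le|M_0(\psi)|+\Delta\varphi\,|M_0(1)-1|$. Sum over $t$ and apply Cauchy–Schwarz. ∎

For other positive proposal densities or positive integrable tilts $g_t$, we use the standard variance formula (1) as the definition, allowing the value $+\infty$. Since $\mathbb E[\ell_t^{-1}\mid X_{t:T}]=1$, two applications of Cauchy–Schwarz give, for every proposal,
$$A_t(\psi)\ \ge\ Z_t\,\mathbb E\big[g_t^{-1}(H_t\psi)^2\big]\ \ge\ (\mathbb E|H_t\psi|)^2.\tag{3}$$
In particular, $A_t\ge1$.

## C Proofs

### C.1 Assumptions for Propositions 2–4

Let $\Pi$ project onto the first $k$ coordinates, after a rotation if necessary. Suppose the reward depends only on $\Pi x$, and regard $U$ as a function on $\mathbb R^k$. Put $Y_t=\Pi X_t$ and $\hat Y_t=\Pi\hat x_t(X_t)$. Let $q$ be the law of $Y_0$ under $Q$.

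Throughout Appendix C we assume (a), (M) and (S).

**Assumption (M).** We have $v_T,\sigma_{T+1}^2\in[1/K,K]$, and for $1\le t\le T$,
$$|\Pi(\mu_t(x)-x)|\le K\sigma_t^2(1+|\Pi x|),\quad |\Pi(\hat x_t(x)-x)|\le Kv_t(1+|\Pi x|),\quad \|\nabla\Pi\hat x_t\|_{\rm op}\le K.$$

**Assumption (S).** $\nabla U$ is $L$-Lipschitz, and $U\ge\eta>0$ outside $\mathcal B=\{|y|<\rho\}$.

The set $\mathcal M=\{U=0\}$ of maximizers is then nonempty and compact. Let $\mathcal M_s$ be its $s$-neighborhood, and let
$$F(a)=\int_{\mathcal B}e^{-U(y)/a}\,dy.$$
The following conditions are used only where named.

**Assumption (D), doubling.** $F(2a)\le K'F(a)$ for all $a>0$.

**Assumption (G), nondegenerate optimum.** $U\ge\operatorname{dist}(\cdot,\mathcal M)^2/K'$ on $\mathcal B$. For some $m\in(0,k]$, we have $\operatorname{vol}\mathcal M_s\ge s^m/K'$ for $s\le1$, and $\operatorname{vol}(\mathcal M_s\cap B(y,u))\le K's^mu^{k-m}$ for all $y$ and all $s,u>0$.

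**Assumption (N), no collapse.** For some fixed $\delta\in(0,1)$, every ball of radius $\delta$ has $q$-mass at most $1-\delta$.

**When they hold.** The DDPM sampler with $\sigma_t^2\le1/2$ and $\bar\alpha_t=\prod_{j\le t}(1-\sigma_j^2)$ has
$$\mu_t(x)=\frac{x+\sigma_t^2s_t(x)}{\sqrt{1-\sigma_t^2}},\qquad \hat x_t(x)=\frac{x+(1-\bar\alpha_t)s_t(x)}{\sqrt{\bar\alpha_t}}.$$
Over a fixed horizon it satisfies (M) if $\Pi s_t$ has a bounded Jacobian and grows at most linearly in $|\Pi x|$, uniformly in $t$. For $k=d$, a differentiable, uniformly Lipschitz score network that is bounded at the origin suffices.

If $U$ is real analytic near $\overline{\mathcal B}$, then $F(a)\sim Ca^\theta\log^j(1/a)$ as $a\to0$, for some $C,\theta>0$ and integer $j\ge0$ (Arnold et al., 1988, Chapter 7; Lin, 2017). This implies (D).

Condition (G) holds if $U$ is $C^2$ and $\mathcal M$ is a finite disjoint union of closed smooth submanifolds with nondegenerate normal Hessian. Then $m$ is their smallest codimension.

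**Constants.** The constants $c,C>0$ and $\alpha_0>0$ may depend on $k$, $\kappa$ and the constants in the assumptions in force. They do not depend on $d$, $\alpha$, $T$, the grid, the schedule or the proposals. We fix any
$$\kappa\ge\max\{2,\ K,\ 48K^2L,\ 12L/c_1,\ 3R/c_1\},$$
where $c_1=c_1(k,K)$ comes from Lemma 2.

Finally, let $\mathcal S_w$ be the lattice partition of $\mathbb R^k$ into cubes of side $\sqrt w$, and put
$$I(w)=w^{-k/2}\sum_{S\in\mathcal S_w}q(S\cap\mathcal B)^2,\qquad J(w)=1+F(w)I(w).$$
Since $I(w)\le w^{-k/2}$ and $w_t\le K+1$, we have $J(w_t)\le Cw_t^{-k/2}$.

### C.2 Lemmas

The first lemma is an Aronson-type estimate; see Lemaire and Menozzi (2010) for Euler schemes. We include a proof because $Y$ need not be Markov.

**Lemma 1.** *Let $0\le s<t\le T+1$ and $\tau=v_t-v_s$. Let $p_{s|t}(z\mid x)$ be the density of $Y_s$ given $X_t=x$, and put $n=|z-\Pi x|^2/\tau$. For $z$ in any fixed ball, there are $C,\tau_0>0$, depending also on its radius, such that $C\sqrt{\tau_0}\le1/4$ and*
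$$e^{-n/2-C\sqrt\tau(1+n)}\le(2\pi\tau)^{k/2}p_{s|t}(z\mid x)\le e^{-n/2+C\sqrt\tau(1+n)}.$$
*The lower bound holds for all $\tau$, and the upper bound for $\tau\le\tau_0$. On that ball, $p_{s|t}\le C'\tau^{-k/2}$ for all $\tau$, and the density $p_s$ of $Y_s$ satisfies $c\le p_s\le C'$.*

*Proof.* Condition on the last $d-k$ coordinates of the noises; all estimates will be uniform in them. Then $Y_{j-1}=Y_j+\sigma_j^2\beta_j+\sigma_j\Pi\xi_j$, where $\beta_j$ is a function of $Y_t,\dots,Y_j$ and $|\beta_j|\le K(1+|Y_j|)$. Comparing path densities with the driftless walk gives
$$p_{s|t}(z\mid x)=(2\pi\tau)^{-k/2}e^{-n/2}\,\mathbb E_{\rm br}e^\Phi,\qquad 
\Phi=\sum_{j=s+1}^t\Big(\langle\beta_j,Y_{j-1}-Y_j\rangle-\tfrac12\sigma_j^2|\beta_j|^2\Big).$$
Here $\mathbb E_{\rm br}$ refers to the Gaussian bridge from $\Pi x$ to $z$.

Put $\tau_j=v_j-v_s$. Under the bridge,
$$Y_{j-1}-Y_j=(\sigma_j^2/\tau_j)(z-Y_j)+\epsilon_j,$$
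with independent centered Gaussians $\epsilon_j$ of covariance at most $\sigma_j^2I$. The variable $\zeta_j=|Y_j-z|/\sqrt{\tau_j}$ is stochastically dominated by $\sqrt n+|\mathcal N(0,I_k)|$. Also $|\beta_j|\le C(1+\zeta_j)$.

Let $\Xi=\sum_j\langle\beta_j,\epsilon_j\rangle$ and $\omega_j=\sigma_j^2/\sqrt{\tau_j}$, so that $\sum_j\omega_j\le2\sqrt\tau$. Both $|\Phi-\Xi|$ and $\sum_j\sigma_j^2|\beta_j|^2$ are at most
$$\Theta=C\sum_j\omega_j(1+\zeta_j^2).$$
Since $\mathbb E_{\rm br}\Xi=0$ and $\mathbb E_{\rm br}\Theta\le C\sqrt\tau(1+n)$, Jensen's inequality gives the lower bound.

The exponential martingale gives $\mathbb E_{\rm br}e^{2\Xi-2\Theta}\le1$. By Cauchy–Schwarz and then convexity,
$$(\mathbb E_{\rm br}e^\Phi)^2\le\mathbb E_{\rm br}e^{4\Theta}\le\max_j\mathbb E_{\rm br}e^{C\sqrt\tau(1+\zeta_j^2)}\le e^{C'\sqrt\tau(1+n)}$$
for small $\tau$. This is the upper bound.

If $\tau>\tau_0$, take the least $j$ with $\tau_j>\tau_0/2$. If $\tau_j\le\tau_0$, condition on $X_j$ to get $p_{s|t}\le C$. Otherwise $\sigma_j^2>\tau_0/2$, so $Y_{j-1}$ has a globally bounded conditional density. Either $j-1=s$, or we integrate the Gaussian upper bound for $p_{s|j-1}$ against this density. Again $p_{s|t}\le C$. The claim about $p_s$ is the case $t=T+1$. ∎

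For $1\le t\le T$ and $\psi=\psi(Y_0)$ supported in $\mathcal B$, we will use
$$H_t\psi(x)=\int f_t(x,z)\psi(z)\,q(dz),\qquad f_t(x,z)=\frac{p_{0|t}(z\mid x)}{p_0(z)}\asymp p_{0|t}(z\mid x).\tag{4}$$

**Lemma 2.** *There is $c_1=c_1(k,K)>0$ with $P(|Y_t|>u)\le Ce^{-c_1u^2}$ for all $u>0$ and $t\le T$. If $0<v_t\le w\le1$ and $|Y_t|\le w^{-1/2}$, then $|\hat Y_t-Y_t|\le2K\sqrt w$, and $D=\max_{j\le t}|Y_j-\hat Y_t|$ satisfies $\mathbb E[e^{c_1D^2/w}\mid X_t]\le C$.*

*Proof.* The discrete Gronwall inequality gives
$$\max_{j\le t}|Y_j-Y_t|\le e^{Kv_t}\Big(Kv_t(1+|Y_t|)+\max_{j<t}\Big|\sum_{i=j+1}^t\sigma_i\Pi\xi_i\Big|\Big).$$
By Lévy's inequality, the tail of the last maximum is at most twice that of $|\mathcal N(0,v_tI_k)|$. Taking $t=T+1$ gives the first claim. The others follow from the same display and (M). ∎

**Lemma 3.**

1. *$|\nabla U|^2\le2LU$, and $U(z)\le\frac43U(z')+2L|z-z'|^2$. In particular, (b) holds.*
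2. *$\mathbb Ee^{-U(Y_s)/a}\asymp F(a)\ge c\min(a,1)^{k/2}$ for $s\le T$ and $a>0$. Also $q(\mathcal B)\ge c$ and $q(\mathcal B^c)\le C\alpha^{-k/2}e^{-\eta/\alpha}$.*
3. *$h_s\le Cw_s^{-k/2}$ for $s\le T$. Hence $A_{T+1}\le C$.*

*Proof.* (1) The first inequality follows from $0\le U(y-\nabla U(y)/L)\le U(y)-|\nabla U(y)|^2/(2L)$. Insert it into the second-order Taylor bound and use Young's inequality for the second.

(2) For $y^*\in\mathcal M$ we have $U(y)\le L|y-y^*|^2/2$. This gives $F(a)\ge c\min(a,1)^{k/2}$ and $F(a)\ge ce^{-\eta/a}$. By Lemma 1, the part of the expectation from $\mathcal B$ is comparable to $F(a)$. The rest is at most $e^{-\eta/a}$. The claims on $q$ follow with $s=0$ and $a=\alpha$.

(3) If $v_s\le w_0$, then $w_s\le\alpha$ and $h_s\le1/Z\le C\alpha^{-k/2}$. Otherwise $v_s\ge w_s/2$, and (4) gives $h_s\le Cv_s^{-k/2}+e^{-\eta/\alpha}/Z\le Cw_s^{-k/2}$. ∎

The next lemma measures the cost of guiding too strongly. Such guidance almost never keeps a distant particle, although that particle can still reach the optimum.

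**Lemma 4.** *Fix $\delta\in(0,1]$. Let $\psi=1$, or let $\psi=1_E/q(E)-1_{E'}/q(E')$, where $E,E'\subset\mathcal B$ have positive mass, diameters at most $\delta/16$, and distance at least $\delta/2$. There are $v_*,c,C>0$, depending also on $\delta$, such that for every schedule and proposal,*
$$A_t(\psi)\ge c\exp\big(\tfrac34\eta b_t-C/v_t\big)\qquad\text{whenever }0<v_t\le v_*.$$

*Proof.* For small $v_*$, (M) gives $\hat U_t\le\eta/4$ whenever $Y_t$ lies in a fixed small ball around a maximizer. Hence $Z_t\ge ce^{-\eta b_t/4}$.

Choose $z\in E$ and $z'\in E'$; if $\psi=1$, choose any two distinct points of $\mathcal B$. Let $\Lambda=2\rho+3$, and let $B^\circ$ be the ball of radius $\delta/16$ centered at $z+\Lambda(z-z')/|z-z'|$. Its points have norm between $\rho+2$ and $3\rho+4$. So $P(Y_t\in B^\circ)\ge c$, and on this event $\hat U_t\ge\eta$ for small $v_*$.

For $\Pi x\in B^\circ$, Lemma 1 gives $f_t(x,\cdot)\ge ce^{-C/v_t}$ on $\mathcal B$. Moreover, $\Pi x$ is within $\Lambda+\delta/8$ of every point of $E$ and at least $\Lambda+3\delta/8$ from $E'$. Thus
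$$\inf_Ef_t(x,\cdot)\big/\sup_{E'}f_t(x,\cdot)\ge c\exp\big(c/v_t-C/\sqrt{v_t}\big)\ge2$$
for small $v_*$. For either choice of $\psi$, (4) now gives $H_t\psi(x)\ge ce^{-C/v_t}$. Restrict the middle expectation in (3) to $\{Y_t\in B^\circ\}$. ∎

**Lemma 5.** *Use $\lambda^*$ and the DAS proposal on an admissible grid. For $1\le t\le T$, with $w=w_t$ and $a=\kappa w$,*
$$A_t\le C+CF(6a)\Big(I(w)+e^{-2a/\alpha}\frac{F(6a)}{F(\alpha)^2}\Big).$$

*Proof.* Write $\hat U=\hat U_t(X_t)$. We have $b_t=1/a$, $b_{t-1}\le2/a$ and $\sigma_t^2\le w$.

*Step 1: the proposal.* Lemma 3 and (M) give $\sigma_t^2|u_t|^2\le8K^2L\hat U/(\kappa a)\le\hat U/(6a)$. Under $P$,
$$\ell_t=\exp\big(-\sigma_t\langle u_t,\xi_t\rangle+\sigma_t^2|u_t|^2/2\big).$$
So $\mathbb E[\ell_t^2\mid X_t]=e^{3\sigma_t^2|u_t|^2}\le e^{\hat U/(2a)}$. Conditional Cauchy–Schwarz yields
$$A_t\le Z_t\,\mathbb E\Psi,\qquad\Psi=e^{5\hat U/(4a)}\,\mathbb E[h_{t-1}^4\mid X_t]^{1/2}.$$
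By Lemma 3, $\Psi\le Cw^{-k}e^{5R/(4a)}$. This proves the lemma when $w\ge\min\{1,\tau_0,\eta/(2\kappa)\}$. Assume from now on that $w$ is smaller.

*Step 2: localization.* Let $\Omega=\{|Y_t|\le w^{-1/2}\}$. By Lemma 2 and the choice of $\kappa$,
$$\mathbb E[\Psi;\Omega^c]\le Cw^{-k}e^{-c_1/(2w)}\le C.$$
On $\Omega$ we have $\hat U\ge\frac34U(Y_t)-6K^2Lw$. Lemma 3 therefore gives
$$\mathbb E[e^{-\hat U/(4a)};\Omega]\le CF(6a),\qquad Z_t\le CF(6a).\tag{5}$$
The second bound also uses $P(\Omega^c)\le Cw^{k/2}\le CF(6a)$.

For $j\le t$, Lemma 3 gives $4U(Y_j)\ge3\hat U-6LD^2$. Since $6L/a\le c_1/(2w)$, Lemma 2 implies that on $\Omega$,
$$\mathbb E\big[e^{8D/\sqrt w}e^{-4U(Y_j)/a}\mid X_t\big]\le Ce^{-3\hat U/a}.\tag{6}$$

*Step 3: splitting $h_{t-1}$.* Let $\mathcal E=\{U(Y_0)\le a\}$ if $v_{t-1}\ge w_0$, and $\mathcal E=\emptyset$ otherwise. Write $h_{t-1}=h'+h''$ with $h'=H_{t-1}1_{\mathcal E}$.

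On $\mathcal E^c$,
$$e^{-U(Y_0)/\alpha}\le e^{4-a/\alpha}e^{-U(Y_0)/a}.$$
In the first case this follows from $(U/a-1)(a/\alpha-1)\ge0$. In the second it follows from $\alpha\le a\le4\alpha$. By Jensen's inequality and (6), on $\Omega$,
$$\mathbb E[(h'')^4\mid X_t]\le CZ^{-4}e^{-4a/\alpha}e^{-3\hat U/a}.\tag{7}$$

To bound $h'$ we may assume $v_{t-1}\ge w_0$, so that $w/4\le v_{t-1}\le w$. Define
$$G(y)=w^{-k/2}\int_{\mathcal B}e^{-|y-z|/\sqrt w}\,q(dz).$$
If $U(z)\le a$, then $z\in\mathcal B$. Since $\kappa\ge16L$, we also have $U(y)/a\le\frac43+|y-z|^2/(8w)$. With $y=\Pi x$, Lemma 1 gives
$$f_{t-1}(x,z)\le Cw^{-k/2}e^{-|y-z|^2/(4w)}\le Cw^{-k/2}e^{-U(y)/a}e^{-|y-z|/\sqrt w}.$$
Hence $h'\le Ce^{-U(Y_{t-1})/a}G(Y_{t-1})$. Because $G(Y_{t-1})\le e^{2D/\sqrt w}G(Y_t)$, (6) gives, on $\Omega$,
$$\mathbb E[(h')^4\mid X_t]\le CG(Y_t)^4e^{-3\hat U/a}.\tag{8}$$

*Step 4: integration.* By (7) and (8), on $\Omega$,
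$$\Psi\le Ce^{-\hat U/(4a)}\big(G(Y_t)^2+e^{-2a/\alpha}Z^{-2}\big).$$
Index the cubes of $\mathcal S_w$ by $\mathbb Z^k$. On $S_i$ we have $G\le Cw^{-k/2}\sum_je^{-|i-j|}q(S_j\cap\mathcal B)$. Young's convolution inequality gives $\int G^2\le CI(w)$.

The $G^2$ term thus contributes at most $CI(w)$ on $\{Y_t\in\mathcal B\}$. On the rest of $\Omega$ it is at most $Cw^{-k}e^{-3\eta/(16a)}\le C$. Combining these bounds with (5), $F\le C$ and $Z\asymp F(\alpha)$ completes the proof. ∎

### C.3 Proof of Proposition 2

**Proposition 2 (formal).** *On every admissible grid, $\mathcal D(\lambda^*)\le CT\alpha^{-k}$. Fix $\bar\lambda\in(0,1]$ and $\bar v>0$, and suppose $\lambda_t\ge\bar\lambda$ whenever $v_t\le\bar v$. Then on every admissible grid, for all proposals and $\alpha\le\alpha_0$,*
$$\mathcal V(\lambda)\ge c\,e^{\bar\lambda\eta/(2\alpha)},$$
*where $c$ and $\alpha_0$ depend also on $\bar\lambda$ and $\bar v$.*

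*Proof.* The upper bound follows from Lemmas 3 and 5, since $F\le C$, $I(w_t)\le C\alpha^{-k/2}$ and $F(\alpha)\ge c\alpha^{k/2}$.

Choose $\delta\le1$ so that $U\le\bar\lambda\eta/8$ within distance $\delta$ of a maximizer $y^*$. Let $E,E'$ be the balls of radius $\delta/32$ centered at $y^*\pm(\delta/2)e$, for a unit vector $e$. Both have $q$-mass at least $ce^{-\bar\lambda\eta/(8\alpha)}$. The corresponding $\psi$ in Lemma 4 has mean zero and $\Delta\psi\le Ce^{\bar\lambda\eta/(8\alpha)}$.

Shrink $v_*$ below $\min\{\bar v,1/(2K)\}$, and take the largest $t$ with $v_t\le v_*$. Then $t<T$ and $v_*<w_{t+1}\le2(v_t+\alpha/\kappa)$. So $v_t\ge v_*/4$ for small $\alpha$. Lemma 4 gives
$$\mathcal V(\lambda)\ge A_t(\psi)/(\Delta\psi)^2\ge ce^{\bar\lambda\eta/(2\alpha)}.\qquad∎$$

### C.4 Proof of Proposition 3

**Proposition 3 (formal).** *Assume (D). On every admissible grid, for every schedule $\lambda$ run with any proposals,*
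$$c\,\mathcal D(\lambda^*)\le\sum_{t=1}^TJ(w_t)\le C\,\mathcal D(\lambda).$$
*If also (N) holds, the grid is geometric and $\alpha\le\alpha_0$, then $\mathcal V(\lambda^*)\le\mathcal D(\lambda^*)\le C\,\mathcal V(\lambda)$.*

*Proof.* **Upper bound.** In Lemma 5, doubling gives $F(6a)\le CF(w)$ and $F(6a)/F(\alpha)\le C(a/\alpha)^C$. The factor $e^{-2a/\alpha}$ absorbs this power. Hence $A_t\le CJ(w_t)$ under $\lambda^*$. Also $A_{T+1}\le C\le CJ(w_1)$.

**Lower bound.** We show $A_t\ge cJ(w_t)$ for every schedule and $1\le t\le T$. Write $v=v_t$ and $w=w_t$. Take $v_*$ from Lemma 4, and choose $B_0$ so that its exponent is at least $1/v$ when $b_t>B_0/v$. If $v>v_*$, then $J(w)\le C\le CA_t$. For $v\le v_*$ there are three cases.

*(i) $v<w_0$.* Then $w\le\alpha$. The density of $q$ on $\mathcal B$ is at most $C/Z$, so $I(w)\le C/Z$. Thus $J(w)\le1+CF(\alpha)/Z\le C$, while $A_t\ge1$.

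*(ii) $v\ge w_0$ and $b_t\le B_0/v$.* Now $w/2\le v\le w$. Let $S\in\mathcal S_w$ meet $\mathcal B$. Lemma 1 and (4) give $P(Y_t\in S)\ge cw^{k/2}$, and $H_t1_{\mathcal B}\ge cw^{-k/2}q(S\cap\mathcal B)$ on $\{Y_t\in S\}$. Summing over $S$,
$$\mathbb E(H_t1_{\mathcal B})^2\ge cI(w).$$
On $\{Y_t\in\mathcal B\}$ we have $\hat U_t\le\frac43U(Y_t)+Cv^2$. Hence $Z_t\ge cF(3v/(4B_0))\ge cF(w)$ by (D). Since $g_t\le1$, (3) gives $A_t\ge cF(w)I(w)$. Together with $A_t\ge1$, this is the claim.

*(iii) $v\ge w_0$ and $b_t>B_0/v$.* Lemma 4 gives $A_t\ge ce^{1/v}\ge cw^{-k/2}\ge cJ(w)$.

**Functions of the final sample.** Assume (N), and take $\alpha_0$ so that $q(\mathcal B^c)\le\delta/2$. Partition $\mathcal B$ into $n\le C$ cells $E_i$ of diameter at most $\delta/16$.

The cells within distance $\delta/2$ of $E_i$ lie in one ball of radius $\delta$. So some cell $E_i'$, at distance at least $\delta/2$ from $E_i$, has mass at least $\delta/(2n)$. Define
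$$\varphi_i=1_{E_i}-\frac{q(E_i)}{q(E_i')}1_{E_i'}.$$
Then $q\varphi_i=0$ and $\Delta\varphi_i\le C$.

Every point is at distance at least $\delta/4$ from $E_i$ or from $E_i'$. By Lemma 1 and (4), one of the two terms of $H_t\varphi_i$ is therefore at most $\epsilon(v)=Cv^{-k/2}e^{-\delta^2/(64v)}$ in absolute value. Hence
$$|H_t\varphi_i|\ge H_t1_{E_i}-\epsilon(v).$$
Take $v_*$ and $B_0$ as above for this $\delta$, and shrink $v_*$ so that $n\epsilon(v)\le1/4$ for $v\le v_*$. Since $\mathbb EH_t1_{\mathcal B}=q(\mathcal B)\ge1/2$,
$$\sum_i\|H_t\varphi_i\|_{L^p(P)}\ge\tfrac12\|H_t1_{\mathcal B}\|_{L^p(P)},\qquad p=1,2.\tag{9}$$

It follows that $\sum_iA_t(\varphi_i)\ge cJ(w_t)$ whenever $v_t\le v_*$:

- By (3) and (9) with $p=1$, the sum is always at least $c$. This settles case (i).
- In case (ii), (3) and (9) with $p=2$ bound it below by $cF(w)I(w)$ as well.
- In case (iii), choose $i$ with $q(E_i)\ge1/(2n)$ and apply Lemma 4 to $\varphi_i/q(E_i)$.

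Summing over $t$,
$$\sum_{t:\,0<v_t\le v_*}J(w_t)\le C\sum_iV_\lambda(\varphi_i)\le C\,\mathcal V(\lambda).$$
For small $\alpha$ this sum includes $t=1$, because $v_1\le\alpha/\kappa$, so it is at least one. On a geometric grid only $O(1)$ terms are omitted, each of size $O(1)$. The upper bound now gives $\mathcal D(\lambda^*)\le C\mathcal V(\lambda)$. ∎

### C.5 Proof of Proposition 4

**Proposition 4 (formal).** *Assume (G). Then (D) holds, and:*

1. *On every admissible grid, $\mathcal D(\lambda^*)\le CT$. On a geometric grid, $N\ge C\varepsilon^{-2}\log^2(2/\alpha)$ ensures that a particle drawn with the final weights has law within $\varepsilon$ of $p_{\rm tar}$ in total variation.*
2. *For every grid, all positive integrable tilts $g_1,\dots,g_T$, and all Gaussian proposals with covariance $\sigma_t^2I$, we have $\mathcal D\ge c\log(2/\alpha)$.*
3. *On an admissible grid, the schedule $\lambda_1=\dots=\lambda_T=0$ has $\mathcal D\ge c\alpha^{-m/2}$.*

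*Proof.* Quadratic growth and the layer-cake formula give
$$\int_{\mathcal B\cap B(y,u)}e^{-U/a}\le\int_0^\infty e^{-s}\operatorname{vol}\big(\mathcal M_{\sqrt{K'as}}\cap B(y,u)\big)\,ds\le Ca^{m/2}u^{k-m}.\tag{10}$$
Also $U\le Ls^2/2$ on $\mathcal M_s$. Hence $F(a)\asymp\min(a,1)^{m/2}$, which implies (D).

(1) By (10) with $a=\alpha$, every $S\in\mathcal S_w$ has $q(S\cap\mathcal B)\le Cw^{(k-m)/2}$. So $I(w)\le Cw^{-m/2}$ and $J(w)\le C$. Apply Proposition 3. For the total variation bound, apply (2) to indicator functions.

(2) Put $s_j=2\sqrt{\alpha+v_j}$. We first show that
$$Q(Y_j\in\mathcal M_{s_j})\ge c,\qquad 0\le j\le T.\tag{11}$$
By Lemma 1, the event $\{Y_0\in\mathcal M_{\sqrt\alpha},\ |Y_j-Y_0|\le\sqrt{v_j}\}$ has $P$-probability at least $c\operatorname{vol}\mathcal M_{\sqrt\alpha}\ge c\alpha^{m/2}$. On it, $dQ/dP\ge e^{-L/2}/Z\ge c\alpha^{-m/2}$. This proves (11).

A Gaussian with covariance $\sigma^2I_k$ and any mean gives $\mathcal M_s$ mass at most $C(s/\sigma)^m$. To see this, sum over lattice cubes of side $\sigma$. Each meets $\mathcal M_s$ in volume at most $Cs^m\sigma^{k-m}$, and the suprema of the density over the cubes sum to at most $C\sigma^{-k}$.

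Let $\mathcal E=\{Y_{t-1}\in\mathcal M_{s_{t-1}}\}$. By (11) and Cauchy–Schwarz,
$$c\le\big(\mathbb E[h_{t-1}1_{\mathcal E}]\big)^2\le A_t\,\mathbb E\Big[\frac{g_t1_{\mathcal E}}{Z_t\ell_t}\Big]\le CA_t\Big(\frac{s_{t-1}}{\sigma_t}\Big)^m.$$
With $\theta_t=\sigma_t^2/(\alpha+v_{t-1})$, this gives $A_t\ge\max\{1,c\theta_t^{m/2}\}\ge c\log(1+\theta_t)$. The logarithms telescope to $\log(1+v_T/\alpha)\ge c\log(2/\alpha)$.

(3) Here $g_1=1$ and $s_1\le C\sqrt\alpha$. By (3), Cauchy–Schwarz, (11) and Lemma 1,
$$A_1\ge\mathbb Eh_1^2\ge\frac{Q(Y_1\in\mathcal M_{s_1})^2}{P(Y_1\in\mathcal M_{s_1})}\ge c\alpha^{-m/2}.\qquad∎$$

### C.6 Details for the Examples

For the ring, and for several nondegenerate global maxima, a fixed small neighborhood of any maximizer contributes at least $c\alpha^{m/2}$ to $Z\asymp\alpha^{m/2}$. Two separated such neighborhoods give (N).

The quartic reward is analytic, and $F(a)\asymp a^{k/4}$ for bounded $a$. On $\mathcal B$ the density of $q$ is at most $C\alpha^{-k/4}$. A fixed fraction of its mass lies within distance $c\alpha^{1/4}$ of the origin, a region that meets at most $C\max\{1,\alpha^{k/4}w^{-k/2}\}$ cubes of $\mathcal S_w$. The density bound and Cauchy–Schwarz give $I(w)\asymp\min\{w^{-k/2},\alpha^{-k/4}\}$. Therefore
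$$J(w)\asymp1+\min\{w^{-k/4},(w/\alpha)^{k/4}\}.$$
On a geometric grid the sum is dominated by $w\asymp\sqrt\alpha$. Proposition 3 gives $\inf_\lambda\mathcal D(\lambda)\asymp\mathcal D(\lambda^*)\asymp\alpha^{-k/8}$.
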